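# Deception in Social Learning: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ntemos, Bordignon, Vlaski, and Sayed proved that the sign of one number decides whether a social learning network with adversaries accepts the true hypothesis or the wrong one. The proofs known to us combine a limit theorem for powers of the combination matrix with a law of large numbers or a concentration inequality. We give a proof that needs none of these. A constant shift of the log-belief ratios gives every agent the same drift, and convexity then shows that a single nonnegative quantity contracts in expectation at every step. We also give a short proof of the theorem's principal application: one informative adversary can mislead the network without knowing the true hypothesis.

## I. INTRODUCTION

In *social learning*, agents placed on a graph try to identify an unknown state. Each agent revises its belief using a private observation and pools the result with the beliefs of its neighbors. Since only beliefs are exchanged, an agent may follow the protocol while secretly using a false likelihood function.

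Ntemos, Bordignon, Vlaski, and Sayed [1] call this an *inferential attack*. Their main theorem [1, Thm. 1] gives the threshold between learning and deception. They use it to construct likelihood functions that deceive the network under both hypotheses [1, Thm. 2]. We prove both results from scratch.

### A. Prior works

The log-belief ratios obey a linear recursion. The earlier proofs that we know unroll it into a sum weighted by powers of the combination matrix. In [1], this sum is split at a mixing time, and the strong law of large numbers is applied to the main term and to each of two remainders. Lalitha, Javidi, and Sarwate [2] use a related argument, with a further decomposition for periodic graphs. The same method is summarized in [3, Sec. III-A], and [4] gives a textbook treatment.

The shortest route known to us uses bounded log-likelihood ratios, in the manner of Shahrampour, Rakhlin, and Jadbabaie [5] and Nedić, Olshevsky, and Uribe [6]. Geometric convergence of the matrix powers keeps every agent within a bounded distance of a centralized random walk. That walk is then controlled by the strong law, or by a concentration inequality and the Borel–Cantelli lemma. This argument is brief once its two limit theorems are granted, but those theorems do the work.

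The devices used below are classical. Taking a small exponential moment goes back to Chernoff [7], and exponential moments of the unrolled recursion appear in the large deviations analyses [2], [8]. Correcting a Lyapunov function by the solution of a Poisson equation is standard for regime-switching diffusions; see Khasminskii, Zhu, and Yin [9]. Jensen's inequality is combined with Perron weights in [10], for a different learning rule. We have not found the argument below in the social learning literature.

### B. Our Contribution

We prove the threshold theorem from one step of the recursion. The proof uses the rank–nullity theorem, the convexity of the exponential, and a geometric series. It involves no matrix powers, mixing estimate, law of large numbers, or concentration inequality, and there are no remainders to estimate. The same lines cover both outcomes, and they apply unchanged to periodic graphs.

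For the attack, we keep the construction of [1]. Its geometric case analysis is replaced by one substitution and the observation that $1$ lies between two numbers. We do not treat the separate results of [1] on attacks with unknown divergences.

### C. Notation

Random quantities are in boldface. The all-ones vector is $\mathbb 1$, and $D_{KL}$ is the Kullback–Leibler divergence. We abbreviate probability mass function to PMF and almost surely to a.s.

## II. SYSTEM MODEL

The finite set of agents $\mathcal N$ is partitioned into normal agents $\mathcal N^n$ and adversaries $\mathcal N^m$. The state takes values in $\Theta=\{\theta_1,\theta_2\}$, and nobody knows its true value $\theta^\star$.

At time $i\ge1$, agent $k$ observes $\boldsymbol\zeta_{k,i}$, which takes values in a finite set $\mathcal Z_k$ with $|\mathcal Z_k|\ge 2$ and has PMF $L_k(\cdot|\theta^\star)$. The observation vectors $(\boldsymbol\zeta_{k,i})_{k\in\mathcal N}$ are i.i.d. over time, and their components may be dependent. The belief $\boldsymbol\mu_{k,i}$ of agent $k$ is a PMF on $\Theta$.

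**Assumption 1 (Finite divergences).** $D_{KL}\big(L_k(\cdot|\theta^\star)\,\|\,L_k(\cdot|\theta)\big)<\infty$ for all $k$ and $\theta\ne\theta^\star$.

**Assumption 2 (Positive initial beliefs).** The initial beliefs $\mu_{k,0}$ are deterministic and positive on both states.

## III. SOCIAL LEARNING WITH ADVERSARIES

Each adversary $k$ chooses fake PMFs $\widehat L_k(\cdot|\theta)$, $\theta\in\Theta$. Put $L'_k=\widehat L_k$ for adversaries and $L'_k=L_k$ for normal agents. All agents update by

$$
\boldsymbol\psi_{k,i}(\theta)\propto L'_k(\boldsymbol\zeta_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta),
\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell\in\mathcal N}\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}},
\tag{1}
$$

with normalization over $\theta$. The combination matrix $A=[a_{\ell k}]$ is nonnegative and satisfies $A^{\mathsf T}\mathbb 1=\mathbb 1$.

**Assumption 3 (Connectivity).** Every agent can be reached from every other along links of positive weight.

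The self-loop also required in [1] is not needed. The centrality vector $u$ is the vector with

$$
Au=u,\qquad u^{\mathsf T}\mathbb 1=1,\qquad u_k>0\ \text{ for all }k,
\tag{2}
$$

and we use no other property of it.

**Assumption 4 (Full support).** All entries of the fake PMFs are positive.

Since the alphabets are finite, this is equivalent to the existence of the positive lower bound assumed in [1].

Let $\theta$ be the wrong state. With expectations taken under the true distribution, define

$$
\Delta\triangleq
\sum_{k\in\mathcal N^m}u_k\,\mathbb E\log\frac{\widehat L_k(\boldsymbol\zeta_{k,1}|\theta)}{\widehat L_k(\boldsymbol\zeta_{k,1}|\theta^\star)}
-\sum_{k\in\mathcal N^n}u_k\,\mathbb E\log\frac{L_k(\boldsymbol\zeta_{k,1}|\theta^\star)}{L_k(\boldsymbol\zeta_{k,1}|\theta)}.
\tag{3}
$$

**Theorem 1 (Deception threshold [1, Thm. 1]).** *Under Assumptions 1–4:*

1. *If $\Delta>0$, then $\boldsymbol\mu_{k,i}(\theta^\star)\to0$ a.s. for every agent $k$.*
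2. *If $\Delta<0$, then $\boldsymbol\mu_{k,i}(\theta^\star)\to1$ a.s. for every agent $k$.*

*Proof.* See Appendix A. ∎

The obstacle is that different agents push the beliefs in different directions, and only their weighted average $\Delta$ has a known sign. Subtracting a suitable constant from each log-belief ratio makes every agent push with mean exactly $\Delta$. After this shift, pooling can only decrease a $u$-weighted sum of exponentials, and each new observation shrinks that sum in expectation.

The same argument recovers the rate obtained in the proof in [1].

**Corollary 1 (Rate).** *Under Assumptions 1–4, for every agent $k$,*

$$
\frac1i\log\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta^\star)}\longrightarrow\Delta\quad\text{a.s.}
$$

*This holds even if each agent's own observations are i.i.d. but the observation vectors are not.*

*Proof.* See Appendix B. ∎

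### A. Attack strategies with known network divergences

An adversary that does not know $\theta^\star$ must arrange $\Delta>0$ for both states, so we now impose Assumption 1 for both. For $\{j,j'\}=\{1,2\}$, define

$$
S_j\triangleq\sum_{\ell\in\mathcal N^n}u_\ell\, D_{KL}\big(L_\ell(\cdot|\theta_j)\,\|\,L_\ell(\cdot|\theta_{j'})\big)\ge0,
\qquad
R_{k,j}\triangleq u_k\sum_{\zeta\in\mathcal Z_k}L_k(\zeta|\theta_j)\log\frac{\widehat L_k(\zeta|\theta_{j'})}{\widehat L_k(\zeta|\theta_j)}.
$$

When $\theta^\star=\theta_j$, we have $\Delta=\sum_{k\in\mathcal N^m}R_{k,j}-S_j$.

Fix an adversary $k$ that is *informative*, meaning $L_k(\cdot|\theta_1)\ne L_k(\cdot|\theta_2)$. Choose any $\zeta^1,\zeta^2\in\mathcal Z_k$ such that

$$
d\triangleq f_1g_2-f_2g_1\neq0,
\qquad\text{where}\quad f_j\triangleq L_k(\zeta^1|\theta_j),\quad g_j\triangleq L_k(\zeta^2|\theta_j).
$$

Such a pair exists, because two distinct PMFs have a point with $f_1>f_2$ and another with $g_1<g_2$. The two PMFs have the same support by Assumption 1, so $d\ne0$ forces $f_j,g_j>0$. Set

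$$
x_1'\triangleq\frac{g_2S_1+g_1S_2}{u_kd},\qquad
x_2'\triangleq-\frac{f_2S_1+f_1S_2}{u_kd}.
\tag{4}
$$

For $0<\epsilon<1/|\mathcal Z_k|$, put $\alpha\triangleq1-(|\mathcal Z_k|-2)\epsilon$ and $x^+\triangleq\log\frac{\alpha-\epsilon}{\epsilon}$. The fake likelihoods of [1] have the form shown in Table 1.

**Table 1.** Fake likelihood functions.

| | $\zeta^1$ | $\zeta^2$ | any other $\zeta$ |
|---|---|---|---|
| $\widehat L_k(\cdot\mid\theta_1)$ | $\alpha-p_2$ | $p_2$ | $\epsilon$ |
| $\widehat L_k(\cdot\mid\theta_2)$ | $p_1$ | $\alpha-p_1$ | $\epsilon$ |

**Theorem 2 (Deception under both states [1, Thm. 2]).** *Let Assumptions 1–3 hold, and let the informative agent $k$ be the only adversary. Take any $x_1$ with $(x_1-x_1')d>0$ and any $\beta$ strictly between $-f_1/g_1$ and $-f_2/g_2$. Set $x_2=x_2'+\beta(x_1-x_1')$ and*

$$
p_1=\frac{\alpha e^{x_1}(e^{x_2}-1)}{e^{x_2}-e^{x_1}},\qquad
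p_2=\frac{\alpha(1-e^{x_1})}{e^{x_2}-e^{x_1}}.
\tag{5}
$$

*Then the rows of Table 1 are positive PMFs with $R_{k,j}>S_j$ for $j=1,2$. Hence all beliefs converge a.s. to the wrong state, whichever state is true. Moreover, if*

$$
\epsilon<\min_{j=1,2}\big(e^{|x_j'|}+|\mathcal Z_k|-1\big)^{-1},
\tag{6}
$$

*then $|x_1|,|x_2|<x^+$ whenever $x_1$ is close enough to $x_1'$.*

*Proof.* See Appendix C. ∎

**Remark 1 (Comparison with [1]).** The statement in [1] omits the minus sign in (4), which is a misprint, since its proof has that sign. It also prints $e^{|x_j'|+|\mathcal Z_k|-1}$ in (6). This is a more restrictive condition, because $e^{a+b}\ge e^a+b$ for $a,b\ge0$. Finally, it requires $|x_1|,|x_2|<x^+$. Theorem 2 shows that this range is nonempty and that deception also occurs outside it.

**Remark 2 (The lower bound on the entries).** The entries of Table 1 are positive, which is all that Theorem 1 needs, but they may be smaller than $\epsilon$ even under the restrictions of [1]. For example, $|\mathcal Z_k|=2$, $f_1=g_2=0.9$, $S_1=S_2=0$, $\epsilon=1/3$, $e^{x_1}=3/2$, and $e^{x_2}=9/10$ meet all those restrictions and give $\alpha-p_2=1/6$. For fixed $x_1,x_2$, however, the first two columns are fixed positive multiples of $\alpha$. All entries are therefore at least $\epsilon$ once $\epsilon$ is small enough.

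**Corollary 2 (Several adversaries [1, Cor. 1]).** *Suppose that at least one adversary is informative. If each informative adversary uses the construction of Theorem 2 and the others keep their true likelihoods, then the network is misled under both states.*

*Proof.* Each informative adversary has $R_{k,j}>S_j\ge0$. The others have log-likelihood ratio zero a.s., so they contribute nothing to the recursion (7) below. Thus $\Delta>0$ under both states, and the proof of Theorem 1 applies. ∎

## IV. CONCLUSIONS

The deception threshold follows from a one-step inequality, once one linear equation has been solved to equalize the agents' drifts. Connectivity is needed to solve that equation, but the mixing behavior of the network plays no role. Finiteness of the alphabets, which is part of the model of [1], supplies the exponential moments. For general observations with only a first moment, one would still need an argument based on the strong law.

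## APPENDIX A: PROOF OF THEOREM 1

Let $\boldsymbol\lambda_i$ and $\boldsymbol{\mathcal L}_i$ be the vectors with entries

$$
\boldsymbol\lambda_{k,i}=\log\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta^\star)},\qquad
\boldsymbol{\mathcal L}_{k,i}=\log\frac{L_k'(\boldsymbol\zeta_{k,i}|\theta)}{L_k'(\boldsymbol\zeta_{k,i}|\theta^\star)}.
$$

By Assumptions 1 and 4, the i.i.d. vectors $\boldsymbol{\mathcal L}_i$ a.s. take finitely many values, all finite. By Assumption 2, $\lambda_0$ is finite. Equations (1) and (3) read

$$
\boldsymbol\lambda_i=A^{\mathsf T}(\boldsymbol\lambda_{i-1}+\boldsymbol{\mathcal L}_i),\qquad
\Delta=u^{\mathsf T}\,\mathbb E\boldsymbol{\mathcal L}_1 .
\tag{7}
$$

*Step 1: Equalize the drifts.* If $x=A^{\mathsf T}x$ and $x_k$ is a largest entry of $x$, then $x_\ell=x_k$ whenever $a_{\ell k}>0$. By connectivity, $x$ is constant. So the range of $I-A^{\mathsf T}$ has dimension $|\mathcal N|-1$. This range is orthogonal to $u$ by (2), so it equals $u^\perp$. Since $\mathbb E\boldsymbol{\mathcal L}_1-\Delta\mathbb 1\in u^\perp$, there is a vector $h$ with

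$$
\mathbb E\boldsymbol{\mathcal L}_1-\Delta\mathbb 1=h-A^{\mathsf T}h .
$$

Put $\boldsymbol w_i=\boldsymbol\lambda_i-A^{\mathsf T}h$ and $\boldsymbol y_i=\boldsymbol{\mathcal L}_i-h+A^{\mathsf T}h$. Then (7) becomes

$$
\boldsymbol w_i=A^{\mathsf T}(\boldsymbol w_{i-1}+\boldsymbol y_i),\qquad
\mathbb E\,\boldsymbol y_{\ell,i}=\Delta\ \text{ for every }\ell .
\tag{8}
$$

*Step 2: Apply convexity.* Each function $s\mapsto\mathbb E\,e^{s\boldsymbol y_{\ell,1}}$ is a finite sum of exponentials, with value $1$ and derivative $\Delta\ne0$ at $s=0$. We can therefore fix a small $s$, of sign opposite to $\Delta$, such that $q\triangleq\max_\ell\mathbb E\,e^{s\boldsymbol y_{\ell,1}}<1$. By (8), convexity of the exponential, and $Au=u$,

$$
\boldsymbol V_i\triangleq\sum_k u_k\,e^{s\boldsymbol w_{k,i}}
\le\sum_{k,\ell}u_k\,a_{\ell k}\,e^{s(\boldsymbol w_{\ell,i-1}+\boldsymbol y_{\ell,i})}
=\sum_\ell u_\ell\,e^{s\boldsymbol w_{\ell,i-1}}\,e^{s\boldsymbol y_{\ell,i}} .
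$$

Since $\boldsymbol y_i$ is independent of $\boldsymbol w_{i-1}$, this gives $\mathbb E\boldsymbol V_i\le q\,\mathbb E\boldsymbol V_{i-1}$. Hence

$$
\mathbb E\sum_{i\ge0}\boldsymbol V_i\le \frac{V_0}{1-q}<\infty .
$$

The series is thus a.s. finite, so $\boldsymbol V_i\to0$ a.s. As every $u_k$ is positive, $s\boldsymbol w_{k,i}\to-\infty$ a.s. for every $k$.

It follows that $\boldsymbol\lambda_{k,i}\to+\infty$ if $\Delta>0$, and $\boldsymbol\lambda_{k,i}\to-\infty$ if $\Delta<0$. Both claims now follow from $\boldsymbol\mu_{k,i}(\theta^\star)=1/(1+e^{\boldsymbol\lambda_{k,i}})$. ∎

## APPENDIX B: PROOF OF COROLLARY 1

For real $c\ne\Delta$, the vectors $\boldsymbol\lambda_i-ic\mathbb 1$ satisfy (7) with inputs $\boldsymbol{\mathcal L}_i-c\mathbb 1$ and drift $\Delta-c$. By Appendix A, $\boldsymbol\lambda_{k,i}-ic$ tends a.s. to $+\infty$ if $c<\Delta$, and to $-\infty$ if $c>\Delta$. Letting $c$ range over the rationals gives $\boldsymbol\lambda_{k,i}/i\to\Delta$ a.s.

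For the last assertion, write $\boldsymbol\lambda_i=\sum_\ell\boldsymbol\lambda_i^{(\ell)}$, where $\boldsymbol\lambda^{(\ell)}_i$ solves (7) from the initial value $\lambda_0/|\mathcal N|$ with all inputs other than that of agent $\ell$ set to zero. These input vectors are i.i.d., so $\boldsymbol\lambda^{(\ell)}_{k,i}/i\to u_\ell\,\mathbb E\boldsymbol{\mathcal L}_{\ell,1}$ a.s. Summing over $\ell$ gives the claim. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $t=x_1-x_1'$ and $c_j=f_j+\beta g_j$. By the choice of $\beta$, the numbers $c_1,c_2$ have strictly opposite signs. Since $g_2c_1-g_1c_2=d$, the sign of $c_1$ is that of $d$, which is that of $t$. Thus $tc_1>0>tc_2$. Substituting (4) gives

$$
\begin{aligned}
u_k(f_1x_1+g_1x_2)&=S_1+u_ktc_1>S_1\ge0,\\
u_k(f_2x_1+g_2x_2)&=-S_2+u_ktc_2<-S_2\le0 .
\end{aligned}
\tag{9}
$$

By (9), one of $x_1,x_2$ is positive and the other is negative. So $1$ lies strictly between $e^{x_1}$ and $e^{x_2}$, and the linear equation

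$$
(\alpha-p_2)\,e^{x_1}+p_2\,e^{x_2}=\alpha
$$

has its unique solution $p_2$ in $(0,\alpha)$. This solution is the $p_2$ of (5), and the two summands on the left are $p_1$ and $\alpha-p_1$.

Hence both rows of Table 1 are positive PMFs, and the logarithm of the ratio of the second row to the first is $x_1$ at $\zeta^1$, $x_2$ at $\zeta^2$, and $0$ elsewhere. The left sides of (9) are therefore $R_{k,1}$ and $-R_{k,2}$. So $R_{k,j}>S_j$ for both $j$, and Theorem 1 gives deception under both states.

Finally, (6) is a rearrangement of $|x_1'|,|x_2'|<x^+$. These strict inequalities also hold for $x_1,x_2$ when $|t|$ is small. ∎

## REFERENCES

[1] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Deception in social learning," arXiv:2103.14729, 2021.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," arXiv:1410.4307.

[3] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741.

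[4] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*. Now Publishers, 2025.

[5] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," arXiv:1409.8606.

[6] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," arXiv:1508.05161.

[7] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[8] B. Huang and I.-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728.

[9] R. Z. Khasminskii, C. Zhu, and G. Yin, "Stability of regime-switching diffusions," *Stochastic Process. Appl.*, vol. 117, pp. 1037–1051, 2007.

[10] V. Bordignon, V. Matta, and A. H. Sayed, "Partial information sharing over social learning networks," arXiv:2006.13659.
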